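\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}

\title{Gaussian free field fluctuations of uniform random points conditioned to have small diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

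\begin{abstract}
Let $M_n$ be the largest interpoint distance among $n$ independent uniform points in a compact set $E\subset\R^d$, $d\ge2$. We condition on the rare event $\{M_n\le r\}$, where $r$ is fixed and $E$ contains a ball of diameter larger than $r$. The sample then fills a ball of diameter $r$, and we identify the fluctuations about this ball. After centring and multiplication by $\sqrt n$, the support function of the sample converges, as a random distribution on the sphere, to a Gaussian free field. Its covariance is an explicit multiple of $(-\Delta-(d-1))^{-1}$, restricted to spherical harmonics of odd degree at least three. Smooth linear statistics converge jointly, to the sum of their usual Gaussian limit and an independent boundary term. The proof combines integration by parts on the convex set of admissible configurations with a variance inequality that rests on Klartag's bound for the Kannan--Lov\'asz--Simonovits constant.
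\end{abstract}

\section{Introduction and statement of the main results}\label{secintro}

For independent points $X_1,\ldots,X_n$ with the uniform distribution on a compact set $E\subset\R^d$, $d\ge2$, write
\[
M_n=\max_{1\le i<j\le n}\|X_i-X_j\|.
\]
The typical behaviour of $M_n$ is known for several classes of sets. Appel, Najim and Russo \cite{anr} dealt with certain planar regions, Mayer and Molchanov \cite{mm} with the ball, and Schrempp \cite{sc} with smoothly bounded sets having a unique diameter. Henze \cite{he} and Henze and Jammalamadaka \cite{hj} found Weibull laws for ellipsoids with a repeated largest semi-axis, whose diametral pairs form a manifold. In each of these results, a bounded number of nearly diametral pairs decides the outcome, and Poisson methods apply.

Here we ask what the sample looks like in the lower tail of $M_n$, that is, given $M_n\le r$ for a fixed $r<\diam(E)$. Equivalently, we ask for the shape of a random geometric graph that is conditioned to be complete. The isodiametric inequality suggests that the points gather in a ball of diameter $r$, provided that such a ball fits into $E$. The conditioning thus creates a manifold of diametral pairs, as in \cite{hj}, but the body that carries them is no longer prescribed. Each set of diameter $r$ lies in a body of constant width $r$. These bodies form an infinite-dimensional family, and the sample has to select one of them. We determine the limit law of this selection in every dimension.

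To our knowledge, the fluctuations of this conditioned sample have not been studied before. Chatterjee and Harel \cite{ch} showed that a random geometric graph with too many edges contains a large clique located in a ball. Deka, Luo and Wu \cite{dlw} estimated the probability that a high-dimensional random geometric graph is complete. The closest fluctuation results concern other planar models. They are the central limit theorem of B\'ar\'any, Rote, Steiger and Zhang \cite{brsz} for points conditioned to form a convex chain, and the analysis of the critical Widom--Rowlinson droplet by den Hollander, Jansen, Koteck\'y and Pulvirenti \cite{hjkp}, in which the boundary is described by means of a Brownian bridge.

Let $\BB$ and $\BS$ be the closed unit ball and the unit sphere in $\R^d$. We write $|\cdot|$ for volume, $\kappa=|\BB|$, and $\D u$ for surface measure on $\BS$. Let $(\varphi_{\ell,j})$ be an orthonormal basis of $L^2(\BS)$ consisting of real spherical harmonics, where $\ell$ is the degree. The operator
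\[
\cL=-\Delta_{\BS}-(d-1)
\]
has the eigenvalue $(\ell-1)(\ell+d-1)$ in degree $\ell$. With independent standard normal variables $\zeta_{\ell,j}$, put
\begin{equation}\label{defphi}
\Phi=\sum_{\ell=3,5,7,\ldots}\ \sum_j\sqrt{\frac{\kappa}{(\ell-1)(\ell+d-1)}}\;\zeta_{\ell,j}\,\varphi_{\ell,j}.
\end{equation}
This is the Gaussian free field with covariance $\kappa\cL^{-1}$ on the odd functions orthogonal to the linear ones. We write $\Phi(g)$ for its pairing with a test function $g$. If $\gamma>(d-1)/2$, the series converges in the Sobolev space $H^{-\gamma}(\BS)$, whose squared norm is $\sum_{\ell,j}(1+\ell)^{-2\gamma}\Phi(\varphi_{\ell,j})^2$.

The Steiner point of a compact convex set $K$ with support function $h_K$ is $s(K)=\kappa^{-1}\int_\BS h_K(u)u\,\D u$. We remove location and scale from the sample by setting
\[
Y_i=\frac2r\Bigl(X_i-s\bigl(\operatorname{conv}\{X_1,\ldots,X_n\}\bigr)\Bigr),
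\qquad
h_n(u)=\max_{1\le i\le n}\ip{Y_i}{u},\quad u\in\BS.
\]

\begin{theorem}\label{thm1}
Let $d\ge2$ and $r>0$, and suppose that the compact set $E\subset\R^d$ contains a ball of diameter larger than $r$. There are numbers $b_n=1-O(n^{-2/(d+1)})$, depending only on $n$ and $d$, such that, conditionally on $M_n\le r$,
\[
\Phi_n:=\sqrt n\,(h_n-b_n)\vertk\Phi
\]
in $H^{-\gamma}(\BS)$ for each $\gamma>(d-1)/2$.
\end{theorem}

The field $\Phi$ is also visible in ordinary sample means. Let $\mathbb G$ be the centred Gaussian process that arises as the limit of the empirical process of independent uniform points in $\BB$. Thus $\mathbb G$ is linear, and
\[
\Var\mathbb G(f)=\frac1\kappa\int_\BB f^2-\Bigl(\frac1\kappa\int_\BB f\Bigr)^2.
\]

\begin{theorem}\label{thm2}
Under the assumptions of Theorem~\ref{thm1}, there are rotation invariant probability measures $\pi_n$, which depend only on $n$ and $d$ and converge weakly to the uniform distribution on $\BB$, with the following property. Conditionally on $M_n\le r$,
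\[
\Psi_n(f):=\frac1{\sqrt n}\sum_{i=1}^n\Bigl(f(Y_i)-\int f\,\D\pi_n\Bigr)\vertk\mathbb G(f)+\frac1\kappa\,\Phi(f|_\BS),
\]
where $\mathbb G$ and $\Phi$ are independent. The convergence holds jointly for finitely many $f\in C^\infty(\R^d)$, and jointly with that of $\Phi_n$.
\end{theorem}

The covariance in \eqref{defphi} has a simple heuristic explanation. For a small smooth odd function $\phi$, the body with support function $1+\phi$ has constant width $2$, and its volume is $\kappa-\frac12\int\phi\,\cL\phi$ to second order. The $n$th power of this volume is then approximately a Gaussian weight. However, the convex hull of the sample is rough within a layer of depth about $n^{-2/(d+1)}$. For $d\ge3$, this depth is at least as large as the scale $n^{-1/2}$ of the fluctuations. The main task is to show that the rough layer affects nothing but the centring.

The proof exploits the fact that the admissible configurations form a convex set. Subsections~\ref{subconf}--\ref{subloc} contain an integration by parts formula on this set and a localization of the diametral pairs. Subsection~\ref{subvar} provides a variance inequality, which Subsection~\ref{subcomp} uses to compare the support function with linear statistics. Asymptotic normality is derived in Subsection~\ref{subnormal}.

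Two ideas are borrowed from other fields. Deducing Gaussian fluctuations from an infinitesimal change of variables is familiar from Johansson's work on random matrices \cite{jo}. Bounding a variance through the Neumann problem and dual Sobolev norms is the method of Klartag \cite{kl09} and of Barthe and Klartag \cite{bk}.

\section{Proof of the main results}

Throughout, $n$ is large, and
\[
\varepsilon=n^{-1/(d+1)},\qquad \delta=\varepsilon(\log n)^2.
\]
Constants $C$ may depend on $d$ and on fixed test functions, whereas constants $C_d$ depend on $d$ only. Both may change from line to line. We write $a\lesssim b$ if $a\le C(\log n)^Cb$, so that $1\le n\delta^{d+1}\lesssim1$. A sequence is called \emph{rapidly decreasing} if it is $O(n^{-p})$ for every $p$. The standard facts from convex geometry that we use can be found in \cite{sch}.

\subsection{The configuration space}\label{subconf}

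By scaling, we may take $r=2$. Until the last step of the proof, we disregard $E$ and work with the uniform distribution $\PP_n$ on the $d(n-1)$-dimensional convex body
\[
\Omega_n=\Bigl\{x=(x_1,\ldots,x_n)\in(\R^d)^n:\ \sum_ix_i=0,\ \ \|x_i-x_j\|\le2\text{ for all }i,j\Bigr\}.
\]
Expectation and variance are denoted by $\BE_n$ and $\Var_n$. The law $\PP_n$ is invariant under permutations of the points and under orthogonal maps of $\R^d$.

A function $F$ on $\Omega_n$ is identified with its translation invariant extension to all $n$-tuples of diameter at most $2$. Its gradients $\nabla_iF$ with respect to the $x_i$ therefore sum to zero. We call $F$ \emph{symmetric} if it is permutation invariant.

For $x\in\Omega_n$, let
\[
K=\operatorname{conv}\{x_1,\ldots,x_n\},\qquad K^*=\bigcap_{i=1}^n(x_i+2\BB),
\]
with support functions $h$ and $h^*$. The set $K^*$ consists of the positions at which a further point may be added. We have $K\subset K^*\subset2\BB$, and by Jung's theorem $K^*$ contains a ball of radius $2-\sqrt2>1/2$. Hence the trace, Poincar\'e and extension inequalities for $H^1(K^*)$ hold with constants that depend only on $d$.

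Let $Z_n$ be the volume of the set of all $(x_2,\ldots,x_n)$ with $\diam\{0,x_2,\ldots,x_n\}\le2$. Clearly $Z_n\ge\kappa^{n-1}$. Fubini's theorem gives
\begin{equation}\label{insert}
\BE_{n+k}F=\frac{Z_n}{Z_{n+k}}\,\BE_n\int_{(K^*)^k}F(x,y_1,\ldots,y_k)\,
\mathbf 1\bigl\{\diam\{y_1,\ldots,y_k\}\le2\bigr\}\,\D y .
\end{equation}
In particular, $z_n:=Z_{n+1}/Z_n=\BE_n|K^*|$ lies between $2^{-d}\kappa$ and $2^d\kappa$. Recall that $|K|\le\kappa$ by the isodiametric inequality, and let $N$ be the number of vertices of $K$.

\begin{lemma}\label{lementropy}
Each of $\BE_n(\kappa-|K|)$, $\BE_nN/n$, $\BE_n|K^*\setminus K|$ and $|z_n-\kappa|$ is at most $C\varepsilon^2$.
\end{lemma}

\begin{proof}
Put $\eta=\varepsilon^2$. By Bronshtein's theorem \cite{br}, the compact convex subsets of $2\BB$ have an $\eta$-net in the Hausdorff metric with at most $\exp(C\eta^{-(d-1)/2})=e^{Cn\eta}$ elements.

Translate the configuration so that $x_1=0$, and let $Q$ be an element of the net within distance $\eta$ of $K$. Put $Q^+=Q+\eta\BB$, and let $T$ be the set of points of $Q^+$ within distance $2\eta$ of $\partial Q^+$. Then $|T|\le C\eta$. A comparison of support functions shows that $K\subset Q^+$ and that $Q^+\setminus T$ lies in the interior of $K$. Thus all vertices belong to $T$, and $|K|\ge|Q^+|-C\eta$. Using $te^{1-t}\le1$, we obtain
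\begin{align*}
Z_n\,\BE_n e^{N+(n-1)(1-|K|/\kappa)}
&\le\sum_Q e^{1+(n-1)(1-|Q^+|/\kappa+C\eta)}\bigl(|Q^+|+(e-1)|T|\bigr)^{n-1}\\
&\le\kappa^{n-1}e^{Cn\eta}.
\end{align*}
Since $Z_n\ge\kappa^{n-1}$, Jensen's inequality yields the first two bounds. By \eqref{insert}, we have $\BE_n|K^*\setminus K|=z_n\BE_{n+1}N/(n+1)$, which gives the third. The fourth follows from the first and the third.
\end{proof}

\subsection{Integration by parts}\label{subibp}

The boundary of $\Omega_n$ consists of $\binom n2$ congruent pieces $\{\|x_i-x_j\|=2\}$, which overlap in null sets. Let $\BE_n^\partial$ denote expectation under the normalized surface measure on the piece $\{\|x_{n-1}-x_n\|=2\}$. On this piece we write
\[
x_{n-1}=c+u,\qquad x_n=c-u,\qquad u\in\BS .
\]
For $x\in\Omega_n$, $u\in\BS$ and a smooth vector field $v$ on $\R^d$, define
\[
D_u=\{c\in\R^d: c+u\in K^*,\ c-u\in K^*\},\qquad e_v(c,u)=\ip{v(c+u)-v(c-u)}{u}.
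\]

\begin{lemma}\label{lemibp}
If $F$ is a symmetric Lipschitz function on $\Omega_n$, then
\begin{equation}\label{ibp}
\BE_n\Bigl[\frac{n-1}{n}\,F\sum_{i=1}^n\dv v(x_i)+\sum_{i=1}^n\ip{\nabla_iF}{v(x_i)}\Bigr]
=\frac{d(n-1)}2\,\BE_n^\partial\bigl[F\,e_v(c,u)\bigr].
\end{equation}
If $F$ is bounded and measurable on $\Omega_{n+2}$, then
\begin{equation}\label{contact}
\BE_{n+2}^\partial F=\frac{2^{d-1}(n+2)}{d\,z_nz_{n+1}}\ \BE_n\int_\BS\int_{D_u}F(x,c+u,c-u)\,\D c\,\D u .
\end{equation}
\end{lemma}

\begin{proof}
The field $V$ with components $V_i=v(x_i)-n^{-1}\sum_jv(x_j)$ is tangent to the subspace $\{\sum_ix_i=0\}$. Its divergence in this subspace is $(1-1/n)\sum_i\dv v(x_i)$, and its outer normal component on the piece $\{\|x_{n-1}-x_n\|=2\}$ is $e_v(c,u)/\sqrt2$. The divergence theorem for $FV$ and symmetry give \eqref{ibp}, up to the value of the constant on the right. That value is found by taking $F=1$ and $v(y)=y$, for which $e_v=2$.

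The gradient of $\|x_{n+1}-x_{n+2}\|$ has constant length. Hence surface measure is proportional to $\D x\,\D c\,\D u$, and \eqref{contact} holds with the factor $1/m_n$, where $m_n=\BE_n\int_\BS|D_u|\,\D u$. Decomposing according to the longest pair and its length $t$, we get
\[
Z_{n+2}=\binom{n+2}2Z_nm_n\int_0^2t^{d-1}(t/2)^{dn}\,\D t=\frac{2^{d-1}(n+2)}{d}\,Z_nm_n ,
\]
which identifies the factor.
\end{proof}

When \eqref{contact} is applied, the configuration $(x,c+u,c-u)$ has to be recentred. The midpoint of its last two points then becomes $nc/(n+2)$.

\subsection{Localization}\label{subloc}

We first show that the midpoint of a diametral pair is close to the centroid of the sample.

\begin{lemma}\label{lemmid}
We have $\BE_n^\partial\exp\bigl(\|c\|/(C\varepsilon)\bigr)\le2$.
\end{lemma}

\begin{proof}
Take $v(y)=(\|y\|^2-1)y$. Then $\dv v(y)=(d+2)\|y\|^2-d$ and $e_v(c,u)=2\|c\|^2+4\ip cu^2$. Hence \eqref{ibp} with $F=1$ gives
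\begin{equation}\label{virial}
d\,\BE_n^\partial\|c\|^2\le(d+2)\,\BE_n\|x_1\|^2-d .
\end{equation}

To bound the right-hand side, we claim that each body $W$ of constant width $2$ with Steiner point $0$ satisfies
\begin{equation}\label{stab}
(d+2)\int_W\|y\|^2\,\D y\le d\kappa+C(\kappa-|W|).
\end{equation}
We use a stability argument of the kind found in \cite{gs}. By approximation, we may assume that $W$ is smooth and positively curved. Its support function is $1+\phi$, where $|\phi|\le1$ and $\phi$ contains only harmonics of odd degree at least $3$. Its principal radii of curvature are at most $2$, so their product $R(u)$ is at most $2^{d-1}$. The divergence theorem for $v$ yields
\begin{align*}
(d+2)\int_W\|y\|^2\,\D y-d|W|
&=\int_\BS\bigl((1+\phi)^2+\|\nabla_\BS\phi\|^2-1\bigr)(1+\phi)R\,\D u\\
&\le2\int_\BS\phi R\,\D u+C\int_\BS\phi\,\cL\phi\,\D u .
\end{align*}
Here $\int\phi R$ equals $d|W|$ minus the surface area of $W$. This is nonpositive, by the isoperimetric inequality and $|W|\le\kappa$. Moreover, the Alexandrov--Fenchel inequalities for mixed volumes give
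\[
\kappa-\frac1{d(d-1)}\int_\BS\phi\,\cL\phi\,\D u=V(W,W,\BB,\ldots,\BB)\ge\kappa\bigl(|W|/\kappa\bigr)^{2/d}\ge|W| .
\]
Thus \eqref{stab} holds.

The set $K$ is contained in some body $W$ of constant width $2$, and then $W\subset K^*$. Since $\frac12\int_W\int_W\|y-y'\|^2\le\kappa\int_W\|y-s(W)\|^2$, inequality \eqref{stab} implies
\[
\frac{d+2}2\int_{K^*}\int_{K^*}\|y-y'\|^2\,\D y\,\D y'\le d\kappa^2+C(\kappa-|K|)+C|K^*\setminus K| .
\]
By \eqref{insert} with $k=2$ and Lemma~\ref{lementropy},
\[
(d+2)\BE_{n+2}\|x_1\|^2\le\frac{d+2}2\,\BE_{n+2}\|x_{n+1}-x_{n+2}\|^2\le\frac{d\kappa^2+C\varepsilon^2}{z_nz_{n+1}}\le d+C\varepsilon^2 .
\]
So \eqref{virial} gives $\BE_n^\partial\|c\|^2\le C\varepsilon^2$.

Given $u$, the configuration is uniform on the convex set $\Omega_n\cap\{x_{n-1}-x_n=2u\}$. By rotation invariance, the conditional law of $\|c\|$ does not depend on $u$. Borell's lemma \cite{bo} states that a seminorm $q$ of a log-concave random vector satisfies $\BE\exp(q/(C\,\BE q))\le2$ with an absolute constant $C$. We apply it to the seminorm $\|c\|$.
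\end{proof}

Let $\cE_n$ be the set of all $x\in\Omega_n$ with the following two properties:
\begin{itemize}
\item[(i)] $\|y-\nu\|\le\delta$ for each $y\in\partial K^*$ and each outer unit normal $\nu$ of $K^*$ at $y$;
\item[(ii)] $h^*-h\le\delta^2$ on $\BS$.
\end{itemize}
We also introduce the caps
\[
A_u=\{y\in K^*:\ip yu>h(u)\},\qquad u\in\BS .
\]

\begin{lemma}[Localization]\label{lemloc}
The sequence $1-\PP_n(\cE_n)$ is rapidly decreasing.
\end{lemma}

\begin{proof}
Fix $p\ge1$, and put $\delta_0=\varepsilon(\log n)^{3/2}$ and $\tau=n^{-p-1}$. Let $m(x)$ be the measure of the set $\{(c,u):c\in D_u,\ \|c\|>\delta_0\}$. By \eqref{contact} and Lemma~\ref{lemmid}, $\BE_nm$ is rapidly decreasing. By scaling,
\[
\PP_n(\diam K>2-\tau)=1-(1-\tau/2)^{d(n-1)}=O(n^{-p}).
\]

Suppose that $\diam K\le2-\tau$, and that $\|y-x_j\|=2$ and $\|y+x_j\|>4\delta_0$ for some $y\in K^*$ and some $j$. Then $K^*$ contains $x_j+\tau\BB$. By convexity, it also contains a ball of radius $\tau/32$ that lies in $y+(\tau/4)\BB$. If $y'$ belongs to this ball and $u\in\BS$ is within $\tau/4$ of $(y-x_j)/2$, then $c=y'-u$ satisfies $c\in D_u$ and $\|c\|>\delta_0$. Hence $m(x)\ge\tau^{2d-1}/C$.

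By Markov's inequality, the following therefore holds outside an event of probability $O(n^{-p})$. Whenever $y\in K^*$ and $\|y-x_j\|=2$, the unit vector $\nu_j=(y-x_j)/2$ satisfies $\|y-\nu_j\|\le2\delta_0$. Each outer unit normal at $y$ is a normalized convex combination of such vectors $\nu_j$. So (i) holds, even with $\delta_1=6\delta_0=o(\delta)$ in place of $\delta$.

The gradient of $h^*$ at $w\ne0$ is the boundary point with normal $w/\|w\|$. Consequently, $h^*(w)-\|w\|$ is $\delta_1$-Lipschitz on $\R^d$. Let $u\in\BS$, and consider a point
\[
y=(h^*(u)-t)u+w,\qquad w\perp u,\quad(\|w\|+\delta_1)^2\le t\le1/4 .
\]
For $u'\in\BS$ and $\theta=\|u'-u\|$, we have
\[
\ip y{u'}\le h^*(u)-t-\theta^2/4+\|w\|\theta\le h^*(u)-\delta_1\theta\le h^*(u'),
\]
and so $y\in K^*$. Taking $\delta^2/4\le t\le\delta^2/2$ and $\|w\|\le\delta/4$, we see that
\begin{equation}\label{bigcap}
h^*(u)-h(u)>\delta^2/2\quad\text{implies}\quad n|A_u|\ge n\delta^{d+1}/C=(\log n)^{2d+2}/C .
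\end{equation}

On the other hand, the convex set $A_u$ always contains a homothetic copy of itself with ratio $1/2$, and this copy has diameter at most $2$. If $k$ points are added in the copy, they are the $k$ highest points in direction $u$. Thus \eqref{insert} and exchangeability give
\[
2^{-dk}\,\BE_n|A_u|^k\le\frac{Z_{n+k}}{Z_n}\binom{n+k}k^{-1}\le\frac{C^kk!}{n^k},\qquad k\ge1 .
\]
It follows that $\BE_n\exp(n|A_u|/C)\le2$. Since $h^*-h$ is $4$-Lipschitz, (ii) now follows from \eqref{bigcap} and a union bound over a $(\delta^2/8)$-net of $\BS$.
\end{proof}

The next lemma collects the consequences that we need. For a function $f$ on $\R^d$, put $S_f=n^{-1}\sum_{i=1}^nf(x_i)$.

\begin{lemma}\label{lemgeo}
The following holds for $x\in\cE_n$ and $u\in\BS$.
\begin{itemize}
\item[(a)] $(1-2\delta)\BB\subset K\subset K^*\subset(1+\delta)\BB$.
\item[(b)] The cap $\{y\in K^*:\ip yu\ge h^*(u)-2\delta^2\}$ lies in $u+C\delta\BB$ and has volume at most $C\delta^{d+1}$. It contains $A_u$, $D_u+u$, and each $x_i$ with $\ip{x_i}u=h(u)$.
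\item[(c)] If $y,y'\in K^*$ and $\|y-y'\|\ge2$, then $\|y+y'\|\le C\delta$.
\end{itemize}
Furthermore, for each smooth $f$,
\begin{equation}\label{lln}
\BE_n\Bigl(\kappa S_f-\int_\BB f\Bigr)^2\le C\delta .
\end{equation}
\end{lemma}

\begin{proof}
By (i), the function $h^*(w)-\|w\|$ is $\delta$-Lipschitz. It vanishes at $0$, and together with (ii) this gives (a). If $y=(h^*(u)-t)u+w\in K^*$ with $w\perp u$, then
\[
h^*(u)-t+\|w\|^2=\ip y{u+w}\le h^*(u+w)\le h^*(u)+\tfrac12\|w\|^2+\delta\|w\| .
\]
For $t\le2\delta^2$, this forces $\|w\|\le C\delta$, which is the first part of (b).

By (ii), the cap contains $A_u$ and the points $x_i$ in question. Also $h^*(u)+h^*(-u)\le2+2\delta^2$. So if $y,y'\in K^*$ and $\ip{y-y'}u\ge2$, then $y$ and $y'$ lie in the caps belonging to $u$ and $-u$, respectively. This proves the rest of (b), as well as (c).

For \eqref{lln}, we may assume $\int_\BB f=0$. By \eqref{insert}, $\BE_{n+2}f(x_{n+1})f(x_{n+2})$ is a bounded multiple of the expected integral of $f(y)f(y')+O(1/n)$ over a set between $K\times K$ and $K^*\times K^*$. By (a) and Lemma~\ref{lemloc}, this is $O(\delta)$. Now expand the square.
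\end{proof}

\subsection{A variance inequality}\label{subvar}

We use two known facts about the uniform distribution on a convex body $\Omega\subset\R^m$, $m\ge2$.

First, if $G\in L^2(\Omega)$ has mean zero, then the Neumann problem $-\Delta U=G$ has a unique solution $U\in H^2(\Omega)$ with mean zero, and
\begin{equation}\label{bochner}
\BE\|\nabla^2U\|^2\le\BE G^2
\end{equation}
in the Hilbert--Schmidt norm. For smooth convex $\Omega$, inequality \eqref{bochner} follows from \cite[Theorem~3.1.1.1]{gr}. The general case is obtained by approximation from outside, as in the proof of \cite[Theorem~3.2.1.3]{gr}.

Second, Klartag's theorem \cite[Theorem~1.2 and (1.4)]{kl23} gives
\begin{equation}\label{kls}
\Var F\le C\lambda\log m\ \BE\|\nabla F\|^2,\qquad F\in H^1(\Omega),
\end{equation}
where $C$ is absolute and $\lambda$ is the largest eigenvalue of the covariance matrix. For $\Omega_n$ we have $\lambda\le2$. Indeed, if $\sum_i\theta_i=0$, then exchangeability yields
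\[
\BE_n\Bigl(\sum_i\ip{\theta_i}{x_i}\Bigr)^2=\frac12\sum_i\BE_n\ip{\theta_i}{x_1-x_2}^2\le2\sum_i\|\theta_i\|^2 .
\]

For a vector field $\xi\in H^1(K^*;\R^d)$ and a continuous function $g$ on $\BS$, put
\[
[\xi]_*^2=\int_{K^*}\|\nabla\xi\|^2,\qquad
\|\xi\|_*^2=[\xi]_*^2+\int_{K^*}\|\xi\|^2,\qquad
\Sigma_g(\xi)=\int_{\partial K^*}g(\nu)\ip\xi\nu ,
\]
where $\nu$ is the outer unit normal.

\begin{lemma}[Variance inequality]\label{lemvar}
Let $G$ be a symmetric Lipschitz function on $\Omega_{n+1}$, and let $b\ge0$ be measurable on $\Omega_n$.
\begin{itemize}
\item[(a)] Let $g$ be continuous and even, possibly zero, and let $a\ge0$. Suppose that
\[
\Bigl|\int_{K^*}\ip{\nabla_yG(x,y)}{\xi(y)}\,\D y-\Sigma_g(\xi)\Bigr|\le a[\xi]_*+b(x)\|\xi\|_*
\]
for almost all $x\in\Omega_n$ and all $\xi\in H^1(K^*;\R^d)$. Then
\[
\Var_{n+1}G\le C_d\,n\bigl(a^2+\log n\ \BE_nb^2\bigr).
\]
\item[(b)] Suppose that $|G(x,y)-G_0(x)|\le b(x)$ for some function $G_0$ and all $x\in\Omega_n$, $y\in K^*$. Then $\Var_{n+1}G\le C_d\,n\log n\ \BE_nb^2$.
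\end{itemize}
\end{lemma}

\begin{proof}
(a) Assume $\BE_{n+1}G=0$, and put $\sigma^2=\BE_{n+1}G^2$. Let $U$ solve the Neumann problem for $G$ on $\Omega_{n+1}$. By uniqueness, $U$ is symmetric. The fields $\xi_i=\nabla_iU$ have equal means and sum to zero, so each has mean zero. Put $\xi=\xi_{n+1}$. By symmetry, \eqref{bochner} and \eqref{kls},
\[
\BE_{n+1}\|\nabla\xi\|^2\le\frac{\sigma^2}{n+1},\qquad\BE_{n+1}\|\xi\|^2\le\frac{C_d\,\sigma^2\log n}{n},
\]
where $\nabla$ acts on all variables. Regard $\xi(x,\cdot)$ as a vector field on $K^*$. Then \eqref{insert} gives
\begin{equation}\label{xibound}
\BE_n[\xi]_*^2\le\frac{C_d\,\sigma^2}n,\qquad\BE_n\|\xi\|_*^2\le\frac{C_d\,\sigma^2\log n}n .
\end{equation}

We claim that $\BE_n\Sigma_g(\xi)=0$. The boundary of $K^*$ consists of spherical pieces $\{y=x_j+2u\}$ with normal $u$. By symmetry, $\BE_n\Sigma_g(\xi)$ is therefore a constant multiple of
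\[
I=\BE_{n+1}^\partial\bigl[g(u)\ip{\xi_n}u\bigr],\qquad u=(x_n-x_{n+1})/2 .
\]
For smooth $U$ this is Fubini's theorem, and it extends to $U\in H^2$ by continuity of traces. The Neumann condition says that $\ip{\xi_n}u=\ip{\xi_{n+1}}u$ on this piece of the boundary. Exchanging $x_n$ and $x_{n+1}$ exchanges $\xi_n$ and $\xi_{n+1}$ and reverses $u$. As $g$ is even, we get $I=-I$, and the claim follows.

Green's formula, symmetry and \eqref{insert} now yield
\[
\sigma^2=(n+1)\,\BE_{n+1}\ip{\nabla_{n+1}G}{\xi}
=\frac{n+1}{z_n}\,\BE_n\Bigl[\int_{K^*}\ip{\nabla_yG}\xi\,\D y-\Sigma_g(\xi)\Bigr].
\]
By the hypothesis, the Cauchy--Schwarz inequality and \eqref{xibound}, the right-hand side is at most $C_d\,\sigma\sqrt n\,\bigl(a+(\log n\ \BE_nb^2)^{1/2}\bigr)$.

(b) We have
\[
\int_{K^*}\ip{\nabla_yG}\xi=\int_{\partial K^*}(G-G_0)\ip\xi\nu-\int_{K^*}(G-G_0)\dv\xi .
\]
By the trace inequality, this is at most $C_d\,b(x)\|\xi\|_*$ in absolute value. Apply (a) with $g=0$ and $a=0$.
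\end{proof}

\subsection{The support function and linear statistics}\label{subcomp}

For a smooth function $g$ on $\BS$, let
\[
H_g=\int_\BS g\,h\,\D u,\qquad\mu_g=\int_\BS g(u)u\,\D u,\qquad
\Gamma_g(\xi)=n\int_\BS g(u)\int_{A_u}\ip u{\xi(y)}\,\D y\,\D u .
\]
If $f$ is a function on $\R^d$, a subscript $f$ in $H$, $\mu$, $\Gamma$ or $\Sigma$ refers to its restriction to $\BS$. For $x\in\Omega_n$ and $y\in K^*$,
\[
H_g(x,y)=\int_\BS g(u)\max\{h(u),\ip yu\}\,\D u-\frac{\ip{\mu_g}y}{n+1},
\]
where the last term comes from recentring. Hence
\begin{equation}\label{flux}
n\int_{K^*}\ip{\nabla_yH_g}\xi\,\D y=\Gamma_g(\xi)-\frac n{n+1}\Bigl\langle\mu_g,\int_{K^*}\xi\Bigr\rangle .
\end{equation}
Our next lemma is a law of large numbers for the caps $A_u$.

\begin{lemma}\label{lemcaps}
Let $\|\Lambda_g\|$ be the norm of the functional
\[
\Lambda_g(\xi)=\Gamma_g(\xi)-\kappa\int_\BS g(u)\ip u{\xi(u)}\,\D u
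\]
on $H^1(\R^d;\R^d)$. There is $\beta>0$, depending only on $d$, such that
\[
\BE_n\|\Lambda_g\|^2\le C_d\,n^{-\beta}\|g\|_{L^2(\BS)}^2 .
\]
\end{lemma}

\begin{proof}
Let $\lambda_u$ be $n$ times Lebesgue measure on $A_u$, minus a point mass of size $\kappa$ at $u$. The kernel $k$ of $(1-\Delta)^{-1}$ on $\R^d$ satisfies $0\le k(y)\le C\|y\|^{3/2-d}$ and $\|\nabla k(y)\|\le C\|y\|^{1-d}$. With
\[
I(u,u')=\iint k(y-y')\,\lambda_u(\D y)\,\lambda_{u'}(\D y'),
\]
we have $\|\Lambda_g\|^2=\iint g(u)g(u')\ip u{u'}I(u,u')\,\D u\,\D u'$. Put $\rho=\delta^{1/d}$. Since $I$ is symmetric and $2|g(u)g(u')|\le g(u)^2+g(u')^2$, it suffices to show that
\begin{equation}\label{schur}
\sup_{u\in\BS}\int_\BS|\BE_nI(u,u')|\,\D u'\lesssim\rho^{1/2}.
\end{equation}
We always have $\int|I(u,u')|\,\D u'\le Cn^2$, also if the measures are replaced by their total variations. So the contribution of the complement of $\cE_n$ is rapidly decreasing.

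On $\cE_n$, Lemma~\ref{lemgeo}(b) shows that $|\lambda_u|$ has mass $\lesssim1$ and is concentrated on $u+C\delta\BB$. Moreover, each $A_{u'}$ lies in a slab of width $\delta^2$. For all $y\in\R^d$ and $t>0$, it follows that
\[
\int_\BS|\lambda_{u'}|(y+t\BB)\,\D u'\le Cn(t+\delta)^{d-1}\delta^2\min(t,\delta)^{d-1}+Ct^{d-1}\lesssim t^{d-1}.
\]
Summing over dyadic values of $t$, we find that the directions with $\|u-u'\|\le\rho$ contribute $\lesssim\rho^{1/2}$ to \eqref{schur}. Those with $\|u+u'\|\le\rho$ contribute $\lesssim\rho^{d-1}$.

Now let $\|u-u'\|>\rho$ and $\|u+u'\|>\rho$. On $\cE_n$,
\[
\bigl|I(u,u')-k(u-u')(n|A_u|-\kappa)(n|A_{u'}|-\kappa)\bigr|\lesssim\delta\rho^{1-d}=\rho .
\]
Since $\int_\BS k(u-u')\,\D u'\le C$, it remains to prove that, uniformly in such $u,u'$,
\begin{equation}\label{decor}
\BE_n(n|A_u|-\kappa)(n|A_{u'}|-\kappa)=O(\varepsilon^2).
\end{equation}

An added point is the highest one in direction $u$ exactly if it lies in $A_u$. So \eqref{insert} gives $\BE_n|A_u|=z_n/(n+1)$. Next, consider the event that $x_{n+1}$ is highest in direction $u$ and $x_{n+2}$ is highest in direction $u'$. On $\cE_{n+2}$, the highest points in these two directions are distinct. By exchangeability, the event therefore has $\PP_{n+2}$-probability $1/((n+1)(n+2))$, up to a rapidly decreasing error.

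For $x\in\cE_n$, the caps $A_u$ and $A_{u'}$ are disjoint. By Lemma~\ref{lemgeo}(c), any $y\in A_u$ and $y'\in A_{u'}$ satisfy $\|y-y'\|<2$. Thus $(x,y,y')$ is admissible and belongs to the event exactly if $(y,y')\in A_u\times A_{u'}$. By \eqref{insert},
\[
\BE_n|A_u||A_{u'}|=\frac{z_nz_{n+1}}{(n+1)(n+2)}
\]
up to a rapidly decreasing error. Since $z_n=\kappa+O(\varepsilon^2)$, we obtain \eqref{decor}.
\end{proof}

\begin{lemma}[Comparison]\label{lemcomp}
Let $g\in C^\infty(\BS)$ and $f\in C^\infty(\R^d)$.
\begin{itemize}
\item[(a)] If $\mu_g=0$, then $n\Var_nH_g\le C_d\|g\|_{L^2(\BS)}^2$.
\item[(b)] If $g$ is even, then $n\Var_nH_g\to0$.
\item[(c)] $\limsup_{n\to\infty}n\Var_n(H_f-\kappa S_f)\le C_d\|f\|_{L^2(\BB)}^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi\in H^1(K^*;\R^d)$, and let $\bar\xi$ be its average over $K^*$. We extend $\xi$ to $\R^d$ by applying a bounded extension operator to $\xi-\bar\xi$ and adding $\bar\xi$ times a fixed cut-off function that equals $1$ on $2\BB$. Then
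\[
\|\xi\|_{H^1(\R^d)}\le C_d\|\xi\|_*,\qquad\|\xi-\bar\xi\|_{L^2(\BS)}\le C_d[\xi]_* .
\]
If $\mu_g=0$, the right-hand side of \eqref{flux} equals $\Lambda_g(\xi)+\kappa\int_\BS g\ip u{\xi-\bar\xi}\,\D u$. Hence (a) follows from Lemma~\ref{lemcaps} and Lemma~\ref{lemvar}(a), applied to $nH_g$ with zero boundary term.

For two random linear functionals of $\xi$, write $\approx$ if their difference is bounded by $b(x)\|\xi\|_*$ with $\log n\ \BE_nb^2\to0$. We have
\begin{equation}\label{chain}
\Gamma_f(\xi)\approx\kappa\int_\BB\dv(f\xi)\approx\kappa\int_{K^*}\dv(f\xi)\approx\kappa\,\Sigma_f(\xi).
\end{equation}
The first step is Lemma~\ref{lemcaps} together with the divergence theorem. The second holds because the symmetric difference of $K^*$ and $\BB$ has expected volume $O(\delta)$. The third follows from the divergence theorem, the trace inequality and property (i) of $\cE_n$.

If $g$ is even, then $\mu_g=0$. Applying \eqref{chain} to a smooth extension of $g$, we see that the expression \eqref{flux} is $\approx\Sigma_{\kappa g}(\xi)$. Lemma~\ref{lemvar}(a) with $a=0$ gives (b).

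For (c), note that the function $S_f$ on $\Omega_{n+1}$ satisfies
\[
n\nabla_yS_f(x,y)=\nabla f(y)-S_{\nabla f}(x)+O(1/n),
\]
where the second term again comes from recentring. Since $\mu_f=\int_\BB\nabla f$, inequality \eqref{lln} gives $\BE_n\|\kappa S_{\nabla f}-\mu_f\|^2\le C\delta$. Hence, by \eqref{flux} and \eqref{chain},
\begin{align*}
n\int_{K^*}\ip{\nabla_y(H_f-\kappa S_f)}\xi
&\approx\Gamma_f(\xi)-\kappa\int_{K^*}\ip{\nabla f}\xi\\
&\approx\kappa\int_{K^*}f\dv\xi\ \approx\ \kappa\int_{K^*\cap\BB}f\dv\xi .
\end{align*}
The last expression is at most $\kappa\sqrt d\,\|f\|_{L^2(\BB)}[\xi]_*$ in absolute value, and Lemma~\ref{lemvar}(a) applies once more.
\end{proof}

\subsection{Normal approximation}\label{subnormal}

Let $g$ be a finite linear combination of spherical harmonics of odd degree at least $3$. Put $\psi=\cL^{-1}g$ and $q=\Delta_\BS^{-1}\psi$. We construct a vector field whose flow changes the support function of $\BB$ at rate $\psi$, and which preserves volume except in a thin layer.

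Fix $0<\tau<1/4$, and let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=0$ on $[0,1-2\tau]$ and $\chi=1$ on $[1-\tau,\infty)$. For $t\ge0$ and $u\in\BS$, define
\[
v(tu)=\chi(t)\bigl(\psi(u)u+\nabla_\BS\psi(u)\bigr)-t\chi'(t)\nabla_\BS q(u).
\]
In polar coordinates,
\[
\dv v=\chi'\psi+\frac\chi t\bigl((d-1)\psi+\Delta_\BS\psi\bigr)-\chi'\Delta_\BS q=-\frac{\chi(t)}t\,g(u).
\]
Thus $f:=-\dv v$ is smooth and odd, and
\begin{equation}\label{propf}
f|_\BS=g,\qquad\|f\|_{L^2(\BB)}^2\le C_d\,\tau\|g\|_{L^2(\BS)}^2 .
\end{equation}

The field $v$ is even, so $e_v(c,u)=\ip{v(u+c)-v(u-c)}u$ is odd in $c$. Near $\BS$, the field $v$ is the gradient of the positively $1$-homogeneous extension $\tilde\psi$ of $\psi$. Therefore $\nabla_ce_v(0,u)=2\nabla^2\tilde\psi(u)u=0$. For bounded $c$, Taylor's formula now gives
\begin{equation}\label{cubic}
|e_v(c,u)|\le C\|c\|^3,\qquad\|\nabla_ce_v(c,u)\|\le C\|c\|^2 .
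\end{equation}

We have to show that the boundary term in \eqref{ibp} is negligible for this field. For $d\le4$, this is immediate from \eqref{cubic} and Lemma~\ref{lemmid}, because $\sqrt n\,\varepsilon^3\to0$. The following proof exploits cancellation and covers all dimensions.

\begin{lemma}\label{lembdry}
For each $t\in\R$, we have $\sqrt n\ \BE_n^\partial\bigl[e^{\ii t\sqrt nH_g}\,e_v(c,u)\bigr]\to0$.
\end{lemma}

\begin{proof}
On each $\Omega_n$, define
\[
J=\int_\BS\int_{D_u}e_v(c,u)\,\D c\,\D u .
\]
This function is symmetric. It is Lipschitz, since $x\mapsto\mathbf 1_{K^*}$ is Lipschitz as a map into $L^1(\R^d)$. Replacing $x$ by $-x$ turns $D_u$ into $-D_u$, and hence $\BE_nJ=0$.

Let $x\in\cE_n$ and $y\in K^*$. Then
\[
J(x,y)=\int_\BS\int_{D_u'}e_v\Bigl(c-\frac y{n+1},u\Bigr)\D c\,\D u,
\]
where $D_u'$ consists of those $c\in D_u$ for which both $c+u$ and $c-u$ are within distance $2$ of $y$. By Lemma~\ref{lemgeo}(b), we have $D_u\subset C\delta\BB$ and $|D_u|\le C\delta^{d+1}$. By Lemma~\ref{lemgeo}(c), $D_u'=D_u$ unless $u$ or $-u$ is within $C\delta$ of $y$, and such directions have measure at most $C\delta^{d-1}$. So \eqref{cubic} yields
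\[
|J(x,y)-J(x)|\le C\delta^{d-1}\delta^{d+1}\delta^3+C\delta^{d+1}\delta^2/n\lesssim\delta n^{-2}.
\]
Off $\cE_n$, the difference is bounded by a constant. Lemma~\ref{lemvar}(b) gives $\Var_{n+1}J\lesssim\delta^2n^{-3}$. Consequently,
\begin{equation}\label{jsmall}
\BE_n|J|\lesssim\delta n^{-3/2}.
\end{equation}

We prove the assertion with $n+2$ in place of $n$, using \eqref{contact}. Let $x\in\cE_n$. Adding a point $y\in K^*$ raises $h(u')$ by at most $\delta^2$. It does so only if $y\in A_{u'}$, and hence only if $\|u'-y\|\le C\delta$. Recentring does not affect $H_g$, since $\mu_g=0$. For $c\in D_u$, we thus have
\[
|H_g(x,c+u,c-u)-H_g(x)|\le C\delta^{d+1},\qquad
\Bigl|e_v\Bigl(\frac{nc}{n+2},u\Bigr)-e_v(c,u)\Bigr|\le\frac{C\delta^3}n .
\]
Once these two replacements are made in \eqref{contact}, the exponential no longer depends on $(c,u)$. Therefore, up to a rapidly decreasing term,
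\[
\bigl|\BE_{n+2}^\partial\bigl[e^{\ii t\sqrt{n+2}\,H_g}e_v\bigr]\bigr|\le Cn\,\BE_n|J|+C\sqrt n\,\delta^{d+4}+C\delta^3/n .
\]
By \eqref{jsmall}, the right-hand side is $\lesssim\delta n^{-1/2}$.
\end{proof}

\begin{lemma}\label{lemclt}
Under $\PP_n$, the variable $T_n=\sqrt nH_g$ converges in distribution to a centred normal law with variance $\sigma^2=\kappa\int_\BS g\,\cL^{-1}g\,\D u$.
\end{lemma}

\begin{proof}
Let $F=e^{\ii tT_n}$, and let $x(u)$ be the sample point that is highest in direction $u$. Since $\mu_g=0$,
\[
\sum_i\ip{\nabla_iF}{v(x_i)}=\ii t\sqrt n\,F\int_\BS g(u)\ip u{v(x(u))}\,\D u .
\]
The integral is bounded. On $\cE_n$ it equals $\int g\psi+O(\delta)$, by Lemma~\ref{lemgeo}(b) and $\ip u{v(u)}=\psi(u)$. Multiplying \eqref{ibp} by $\kappa/\sqrt n$ and using Lemma~\ref{lembdry}, we obtain
\[
\BE_n\bigl[\kappa\sqrt n\,S_f\,F\bigr]=\ii t\sigma^2\,\BE_nF+o(1).
\]
Both $H_g$ and $S_f$ change sign under $x\mapsto-x$, so they are centred. By Lemma~\ref{lemcomp}(c) and \eqref{propf},
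\[
\limsup_{n\to\infty}\bigl|\BE_n[T_ne^{\ii tT_n}]-\ii t\sigma^2\,\BE_ne^{\ii tT_n}\bigr|\le C_d\sqrt\tau\,\|g\|_{L^2(\BS)} .
\]
The left-hand side does not depend on $\tau$, and so it vanishes.

The characteristic function $\omega_n$ of $T_n$ thus satisfies $\omega_n'(t)+\sigma^2t\,\omega_n(t)\to0$ for each $t$. By Lemma~\ref{lemcomp}(a), this expression is uniformly bounded on compact intervals. Integrating the derivative of $e^{\sigma^2t^2/2}\omega_n(t)$ gives $\omega_n(t)\to e^{-\sigma^2t^2/2}$.
\end{proof}

It remains to assemble these results and to return to the set $E$.

\begin{proof}[Proof of Theorems~\ref{thm1} and \ref{thm2}]
We first prove both statements under $\PP_n$, where $Y_i=x_i-s$ and $h_n(u)=h(u)-\ip su$ with $s=s(K)$. By symmetry, $\BE_ns=0$.

\emph{The support function.} Put $b_n=\BE_nh(u)$, which does not depend on $u$. As $2b_n$ is the expected mean width of $K$, Urysohn's inequality and Lemma~\ref{lementropy} give
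\[
1\ge b_n\ge\BE_n(|K|/\kappa)^{1/d}\ge1-C\varepsilon^2 .
\]
The coefficients of $\Phi_n$ in degree $1$ vanish, by the definition of $s$. For a harmonic $\varphi$ of any other degree, $\mu_\varphi=0$ and $\Phi_n(\varphi)=\sqrt n(H_\varphi-\BE_nH_\varphi)$. By Lemma~\ref{lemcomp}(b), Lemma~\ref{lemclt} and the Cram\'er--Wold device, finitely many coefficients of $\Phi_n$ converge jointly to those of $\Phi$.

By Lemma~\ref{lemcomp}(a), the part of $\Phi_n$ in degrees above $L$ has expected squared $H^{-\gamma}$-norm at most $C_d\sum_{\ell>L}\ell^{d-2-2\gamma}$. If $\gamma>(d-1)/2$, this tends to $0$ as $L\to\infty$, uniformly in $n$. Hence $\Phi_n\vertk\Phi$ in $H^{-\gamma}(\BS)$.

\emph{Linear statistics.} Let $\pi_n$ be the law of $Y_1$ under $\PP_n$. If $f$ is linear, then $S_f=0$ and $H_f=\kappa f(s)$. So Lemma~\ref{lemcomp}(c) gives $\BE_n\|s\|^2=O(1/n)$. Together with \eqref{lln}, this shows that $\pi_n$ converges weakly to the uniform distribution on $\BB$.

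For arbitrary smooth $f$, Taylor's formula yields
\[
\frac\kappa n\sum_if(Y_i)-\int_\BS fh_n\,\D u=\kappa S_f-H_f-\ip{\kappa S_{\nabla f}-\mu_f}s+O(\|s\|^2).
\]
By \eqref{lln}, the last two terms are $o(n^{-1/2})$ in $L^1$. Put $\mathbb G_n(f)=\Psi_n(f)-\kappa^{-1}\Phi_n(f|_\BS)$. Lemma~\ref{lemcomp}(c) then gives
\begin{equation}\label{equi}
\limsup_{n\to\infty}\BE_n|\mathbb G_n(f)|\le C_d\|f\|_{L^2(\BB)} .
\end{equation}

We must show that $(\Phi_n,\mathbb G_n(f))\vertk(\Phi,\mathbb G(f))$ with independent limits. By linearity, it suffices to treat one function $f$ at a time. By \eqref{equi}, it suffices to treat a class that is dense in $L^2(\BB)$. Lemma~\ref{lemcomp}(b) shows that $\mathbb G_n(1)\to0$ in probability. We may therefore assume that $f$ has compact support in the interior of $\BB$ and that $\int f=0$.

Condition on the indices of the vertices and on the corresponding points $Y_i$. These data determine $\Phi_n$. Given them, the other $n-N$ points $Y_i$ are independent and uniform in $K-s$. By Lemmas~\ref{lemloc} and \ref{lemgeo}(a), the support of $f$ lies in the interior of $K-s$, except with rapidly decreasing probability. In that case, the vertices contribute nothing to $\sum_if(Y_i)$, and the other summands have conditional mean $0$ and conditional variance $|K|^{-1}\int f^2$. In particular, $\sqrt n\int f\,\D\pi_n\to0$.

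Since $N/n\to0$ and $|K|\to\kappa$ in probability, the central limit theorem shows that the conditional characteristic function of $\mathbb G_n(f)$ converges in probability to that of $\mathbb G(f)$. This gives both the convergence and the independence.

\emph{Return to $E$.} Given $M_n\le2$, the sample centred at its mean has density $w/\BE_nw$ with respect to $\PP_n$, where
\[
w(x)=\bigl|\{z\in\R^d:z+x_i\in E\text{ for all }i\}\bigr|\le|E| .
\]
By Lemma~\ref{lemgeo}, the set $\{x_1,\ldots,x_n\}$ converges to $\BB$ in the Hausdorff metric, in $\PP_n$-probability. Let $\varrho(z)$ be the distance from $z$ to the open set $\R^d\setminus E$. The probability that $z+x_i\in E$ for all $i$ then tends to $1$ if $\varrho(z)>1$, and to $0$ if $\varrho(z)<1$. The set $\{\varrho=1\}$ is a null set, being a positive level set of a distance function.

By dominated convergence, $w$ converges in $L^1(\PP_n)$ to the constant $|\{\varrho>1\}|$. This constant is positive by our assumption on $E$. Hence the total variation distance between $\PP_n$ and the conditional law of the centred sample tends to $0$. Since the $Y_i$ are functions of the centred sample, both theorems follow.
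\end{proof}

\section{Remarks and open problems}

\begin{remark}
Every body of constant width $2$ that contains $K$ lies in $K^*$. So, under the assumptions of Theorem~\ref{thm1}, Lemma~\ref{lemloc} has the following consequence. With conditional probability tending to one, all bodies of constant width $r$ that contain the sample are within Hausdorff distance $(r/2)\,n^{-2/(d+1)}(\log n)^4$ of its convex hull. In this sense, the sample selects a single body of constant width.
\end{remark}

\begin{remark}
For $d=2$, we have $\sqrt n(1-b_n)\to0$, so $b_n$ may be replaced by $1$. The limit is then a stationary Gaussian process on the circle with covariance
\[
\sum_{\ell=3,5,\ldots}\frac{\cos\ell\theta}{\ell^2-1}=\frac{\cos\theta-(\pi-2\theta)\sin\theta}4,\qquad0\le\theta\le\pi .
\]
For $d=3$, the field is logarithmically correlated, with covariance asymptotic to $\frac13\log(1/\theta)$ at small angular distance $\theta$.
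\end{remark}

\begin{remark}
Let $f\ne0$ be a homogeneous harmonic polynomial of odd degree $\ell\ge3$. The limiting variance in Theorem~\ref{thm2} exceeds the one for independent uniform points in $\BB$ by the factor
\[
1+\frac{2\ell+d}{(\ell-1)(\ell+d-1)} .
\]
For $d=2$ and $\ell=3$, the variance is exactly doubled. For even degrees, it is unchanged.
\end{remark}

For the ball, our theorems cover every fixed $r$ below the diameter. For the ellipsoids of \cite{hj}, with largest semi-axis $1$ and smallest semi-axis $a_q<1$, they cover only $r<2a_q$. If $2a_q<r<2$, one expects the sample to fill the intersection of $E$ with the centred ball of diameter $r$. A formal expansion of the volume suggests a free field on the spherical part of the boundary, with a Robin boundary condition determined by the contact angle. We have not proved this. Our localization uses rotation invariance, which is lost in that range.

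It is also open whether the convergence in Theorem~\ref{thm1} is uniform when $d=2$, and whether $\max_uh_n(u)$ behaves like the maximum of a logarithmically correlated field when $d=3$. Answers would describe the smallest ball that encloses the conditioned sample.

Finally, we have shown that the even part of $h_n$, which is half the width of the sample, has no fluctuations on the scale $n^{-1/2}$ when tested against smooth functions. By analogy with the results of Calka, Schreiber and Yukich \cite{csy} for independent points in a ball, we conjecture that it converges to white noise on the finer scale $n^{-(d+3)/(2d+2)}$.

\end{document}
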